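\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=27mm]{geometry}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\qed}{\hfill\rule[-2pt]{3pt}{6pt}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title{\bf A companion-matrix proof for the exact eigenvalue processes
of nilpotent Toeplitz matrices\\ with rank 1 perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Morimoto, Katori, and Shirai found the equations for the non-zero
eigenvalues of $S^m+\delta J$ and $S^m+aS^{m+1}+\delta J$, where $S$ is
the $n\times n$ shift matrix, $J$ is the all-ones matrix,
$1\le m\le n$, and $\delta\neq0$. We give one short proof for both
models. In a suitable basis each matrix is block triangular, with one
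companion block and one nilpotent block, so the characteristic
polynomial can be read off. No resolvent, series expansion, or
determinant formula for rank 1 perturbations is needed. The proof also
accounts for algebraic multiplicities. The stated number
$[(n-1)/m]+1$ of non-zero eigenvalues is correct in the first model. In
the second it is correct exactly when $a$ is not a root of an explicit
polynomial, and in particular for all $a\ge0$. We give the number at the
exceptional values as well.

\medskip
\noindent{\bf Keywords:} Nonnormal Toeplitz matrices, Eigenvalue
processes, Rank 1 perturbations, Companion matrices
\end{abstract}

\section{Introduction}

This paper is about the exact eigenvalues of two families of nonnormal
matrices. Eigenvalues of such matrices can be so sensitive to rounding
errors that a numerical plot displays a pseudospectrum instead of the
spectrum \cite{TE05}, and exact formulas are needed to tell the two
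apart. A standard example is the $n\times n$ \textit{shift matrix} $S$,
$n\in\N$, which acts on $\bv\in\C^n$ by $(S\bv)_j=v_{j+1}$, with the
convention $v_j:=0$ for $j>n$.

Motivated by the non-Hermitian matrix-valued Brownian motion started at
$S$, Morimoto, Katori, and Shirai \cite{MKS24a} introduced two processes
in discrete time $m=1,2,\dots,n$,
\begin{align*}
\mbox{\bf [model 1]}\quad S^{(1)}_{\delta J}(m)&:=S^m+\delta J,\\
\mbox{\bf [model 2]}\quad S^{(2)}_{\delta J}(m)&:=S^m+aS^{m+1}+\delta J,
\end{align*}
where $\delta,a\in\C$ and every entry of $J$ is 1. Write $[x]$ for the
integer part of $x$ and put
\[
p_1:=\Big[\frac{n-1}{m}\Big],\qquad p_2:=\Big[\frac{n-1}{m+1}\Big].
\]
Their main results \cite[Theorems 3.2 and 3.5]{MKS24a} state that each
model has $p_1+1$ non-zero eigenvalues, that these solve an explicit
equation, and that an eigenvector is orthogonal to the all-ones vector
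$\one$ precisely when its eigenvalue is zero. The proof for
\textbf{model 2} appears in \cite[Theorem 2.1]{MKS24b}.

Both proofs expand the resolvent of the unperturbed matrix in a series
and derive a scalar equation from the eigenvector equation. This locates
the non-zero eigenvalues, but a further argument is needed for the
algebraic multiplicities. The shortest way to obtain them from the
literature known to us is to insert the same series into the formula
\begin{equation}
\det(zI-A-\bm{x}\bm{y}^{\sf T})
=\det(zI-A)\,\{1-\bm{y}^{\sf T}(zI-A)^{-1}\bm{x}\},
\label{eq:det}
\end{equation}
valid off the spectrum of $A$; see Ran and Wojtylak
\cite[Proposition 2.2]{RW12}.

We dispense with both the resolvent and \eqref{eq:det}. The idea is
already visible in \textbf{model 1}. If $\bu_k$ consists of $n-mk$ ones
followed by zeros, $0\le k\le p_1$, and $\bu_{p_1+1}:=0$, then
\[
(S^m+\delta J)\,\bu_k=\bu_{k+1}+\delta(n-mk)\,\bu_0 .
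\]
This is the action of a \textit{companion matrix}, and the numbers
$\delta(n-mk)$ are the coefficients of the eigenvalue equation. Modulo
these vectors $J$ vanishes, so what remains is nilpotent. The same
argument applies to \textbf{model 2}.

The tool is classical. Passing to the vectors
$\bm{x},A\bm{x},A^2\bm{x},\dots$ is Krylov's method, and the resulting
block form is the controllability decomposition of Kalman \cite{Kal63}.
That a rank 1 term maps everything into one line also underlies
Petrovi\'c's proof \cite{Pet23} of Brauer's theorem, where the line is
spanned by an eigenvector. Our contribution is to observe that this
change of basis alone settles both models. None of the results just
mentioned is assumed below.

Our statements differ from those of \cite{MKS24a} only where they must.
We assume $\delta\ne0$, and we count eigenvalues with multiplicity. The
equations displayed there for \textbf{model 2} are defined only for
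$a\neq-1$, so we add a form valid for all $a$. Finally, the count $p_1+1$
can be \textit{false} in \textbf{model 2}, for finitely many values of
$a$, and we replace it by the exact count.

Section \ref{sec:ev} contains the proofs. Lemma \ref{lem:main} carries
out the change of basis, and Theorems \ref{thm:1} and \ref{thm:2}
evaluate the coefficients for \textbf{model 1} and \textbf{model 2}.
Section \ref{sec:end} comments on the scope of the argument.

\section{Exact Eigenvalue Processes}
\label{sec:ev}

Fix $m\in\{1,2,\dots,n\}$ and set
\[
A:=S^m+aS^{m+1},\qquad M:=A+\delta J,
\]
so that \textbf{model 1} is the case $a=0$. For $\bv\in\C^n$ let
$\alpha(\bv):=\langle\bv,\one\rangle=\sum_{j=1}^n v_j$. Then
$J\bv=\alpha(\bv)\one$. Define
\[
\bu_k:=A^k\one,\qquad c_k:=\alpha(\bu_k),\qquad
P(z):=z^{p_1+1}-\delta\sum_{k=0}^{p_1}c_{p_1-k}\,z^k .
\]
All the linear algebra is in the next lemma.

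\begin{lem}
\label{lem:main}
Let $a,\delta\in\C$.
\begin{description}
\item{\textup{(i)}} $\det(zI-M)=z^{n-p_1-1}P(z)$.
\item{\textup{(ii)}} If $\delta\ne0$ and $M\bv=\lambda\bv$ with
$\bv\neq0$, then $\alpha(\bv)=0$ if and only if $\lambda=0$.
\end{description}
\end{lem}

\noindent{\it Proof} \,
(i) Since $(A\bv)_j=v_{j+m}+av_{j+m+1}$, the last non-zero entry of
$\bu_k$ is in position $n-mk$ for $0\le k\le p_1$, and $\bu_{p_1+1}=0$.
Hence $\bu_0,\dots,\bu_{p_1}$ are linearly independent. Extend them to a
basis of $\C^n$. In this basis $A$ is block upper triangular, and its
second diagonal block $N$ is nilpotent because $A$ is. Adding $\delta J$
changes only the first row, since $J$ maps every vector to a multiple of
$\bu_0$. As $M\bu_k=\bu_{k+1}+\delta c_k\bu_0$, the matrix of $M$ is
\begin{equation}
\begin{pmatrix} C & *\\ 0 & N\end{pmatrix},
\qquad
C=\begin{pmatrix}
\delta c_0&\delta c_1&\cdots&\delta c_{p_1}\\
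1&0&\cdots&0\\
&\ddots&\ddots&\vdots\\
0&&1&0
\end{pmatrix}.
\label{eq:block}
\end{equation}
Now $\det(zI-N)=z^{n-p_1-1}$, and $C$ is the companion matrix of $P$:
the cofactors of the first row of $zI-C$ are $z^{p_1},\dots,z,1$, so
$\det(zI-C)=P(z)$.

(ii) If $\alpha(\bv)=0$, then $A\bv=\lambda\bv$, so $\lambda=0$. If
$\lambda=0$, then the last entry of $M\bv=0$ reads
$\delta\alpha(\bv)=0$. \qed

\subsection{Model 1}

The following is \cite[Theorem 3.2]{MKS24a}. Here and below, removable
singularities are understood to be filled in.

\begin{thm}
\label{thm:1}
Let $\delta\neq0$. Counted with algebraic multiplicity,
$S^{(1)}_{\delta J}(m)$ has exactly $p_1+1$ non-zero eigenvalues. They
are the roots of
\begin{equation}
z^{p_1+1}-n\delta\sum_{k=0}^{p_1}
\Big\{1-(p_1-k)\frac{m}{n}\Big\}z^k=0,
\label{eq:poly1}
\end{equation}
or equivalently of
\begin{equation}
\frac{z^{p_1+1}}{n\delta}-\frac{1-z^{p_1+1}}{1-z}
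+\frac{m}{n}\,\frac{1}{1-z}
\Big\{p_1+1-\frac{1-z^{p_1+1}}{1-z}\Big\}=0.
\label{eq:rat1}
\end{equation}
The remaining $n-p_1-1$ eigenvalues are zero. An eigenvector is
orthogonal to $\one$ if and only if its eigenvalue is zero.
\end{thm}

\noindent{\it Proof} \,
For $a=0$ and $0\le k\le p_1$, the vector $\bu_k$ consists of $n-mk$ ones
followed by zeros, so $c_k=n-mk>0$. Thus $P(z)$ is the left-hand side of
\eqref{eq:poly1} and $P(0)\neq0$, and Lemma \ref{lem:main} applies. To
pass to \eqref{eq:rat1}, divide by $n\delta$ and use
\begin{equation}
\sum_{k=0}^{p_1}z^k=\frac{1-z^{p_1+1}}{1-z},\qquad
\sum_{k=0}^{p_1}(p_1-k)z^k=\sum_{j=0}^{p_1}\frac{1-z^j}{1-z}
=\frac{1}{1-z}\Big\{p_1+1-\frac{1-z^{p_1+1}}{1-z}\Big\}.
\label{eq:geom}
\end{equation}
This proves the theorem. \qed

\subsection{Model 2}

Let $x_+:=\max\{x,0\}$ and $r:=n-mp_1\in\{1,\dots,m\}$. To display the
equations of \cite[Theorem 3.5]{MKS24a} compactly, put, for
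$0\le k\le p_1$,
\[
d_k:=\sum_{q=n-mk+1}^{k}\binom{k}{q}a^q\{q-(n-mk)\},
\]
and
\[
R(z):=1_{(p_1\ge p_2+1,\ p_1\ge(n+1)/(m+1))}
\sum_{k=0}^{p_1-p_2-1}d_{p_1-k}\,z^k .
\]
Empty sums are zero, and $1_{(\cdot)}$ is 1 or 0 according as the
conditions hold or not.

\begin{thm}
\label{thm:2}
Let $\delta\neq0$ and $a\in\C$.
\begin{description}
\item{\textup{(i)}} Counted with algebraic multiplicity, the eigenvalues
of $S^{(2)}_{\delta J}(m)$ are $n-p_1-1$ zeros together with the $p_1+1$
roots of $P$, where
\begin{equation}
c_k=\sum_{q=0}^{k}\binom{k}{q}a^q\,(n-mk-q)_+ .
\label{eq:ck}
\end{equation}
An eigenvector is orthogonal to $\one$ if and only if its eigenvalue is
zero.

\item{\textup{(ii)}} Let $a\ne-1$, $w:=z/(1+a)$, and
$\mu:=m/n+a/\{(1+a)n\}$. Up to a non-zero constant factor, $P(z)=0$ is
the equation
\begin{equation}
w^{p_1+1}-\frac{n\delta}{1+a}\sum_{k=0}^{p_1}\{1-(p_1-k)\mu\}w^k
-\frac{\delta R(z)}{(1+a)^{p_1+1}}=0,
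\label{eq:poly2}
\end{equation}
and also the equation
\begin{equation}
\frac{1+a}{n\delta}\,w^{p_1+1}-\frac{1-w^{p_1+1}}{1-w}
+\frac{\mu}{1-w}\Big\{p_1+1-\frac{1-w^{p_1+1}}{1-w}\Big\}
-\frac{R(z)}{n(1+a)^{p_1}}=0.
\label{eq:rat2}
\end{equation}

\item{\textup{(iii)}} The number of non-zero eigenvalues is
$1+\max\{k\le p_1: c_k\neq0\}$. It equals $p_1+1$ if and only if
\begin{equation}
c_{p_1}=\sum_{q=0}^{\min\{p_1,r-1\}}\binom{p_1}{q}(r-q)\,a^q\neq0 .
\label{eq:cond}
\end{equation}
This holds for every real $a\ge0$, and it fails for at most
$\min\{p_1,r-1\}$ complex values of $a$.
\end{description}
\end{thm}

\noindent{\it Proof} \,
(i) We have $\bu_k=\sum_{q=0}^k\binom{k}{q}a^qS^{mk+q}\one$, and
$S^\ell\one$ consists of $(n-\ell)_+$ ones followed by zeros. This gives
\eqref{eq:ck}. The rest is Lemma \ref{lem:main}.

(ii) Insert $x_+=x+(-x)_+$ into \eqref{eq:ck}. Since
$\sum_q\binom{k}{q}a^q=(1+a)^k$ and
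$\sum_q q\binom{k}{q}a^q=ka(1+a)^{k-1}$, we get
\[
c_k=n(1+a)^k(1-k\mu)+d_k,\qquad 0\le k\le p_1 .
\]
The sum $d_k$ is empty unless $k\ge(n+1)/(m+1)$. This inequality implies
$k\ge p_2+1$, and for $k\le p_1$ it implies both conditions in the
indicator. Hence $R(z)=\sum_{k=0}^{p_1}d_{p_1-k}z^k$, and the left-hand
side of \eqref{eq:poly2} is $P(z)/(1+a)^{p_1+1}$. Multiplying by
$(1+a)/(n\delta)$ and using \eqref{eq:geom} at $w$ gives \eqref{eq:rat2}.

(iii) Since $c_0=n\ne0$, there is a largest $k\le p_1$ with $c_k\neq0$,
and $P$ vanishes at zero to order exactly $p_1-k$. The sum in
\eqref{eq:cond} is \eqref{eq:ck} for $k=p_1$. It is a polynomial in $a$
of degree $\min\{p_1,r-1\}$ with positive coefficients. \qed

\bigskip
\noindent\textbf{Remark 1.} \,
The qualifications in the theorems cannot be dropped. For $\delta=0$ the
matrix is nilpotent. For $n=2$, $m=1$, $\delta=-1$ we have
$P(z)=(z+1)^2$, so non-zero eigenvalues need not be simple. For $n=4$,
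$m=2$ we have $p_1=1$ and
\[
\det(zI-M)=z^2\{z^2-4\delta z-\delta(2+a)\},
\]
so at $a=-2$ there is one non-zero eigenvalue instead of two. More
generally, \eqref{eq:cond} fails for some $a\in\C$ whenever $m<n$ and $m$
does not divide $n-1$, because the polynomial is then non-constant. The
values $a=0$ and $a=1$ used in the numerical study of \cite{MKS24a} are
never exceptional.

\bigskip
\noindent\textbf{Remark 2.} \,
The form \eqref{eq:block} also gives the Jordan blocks at zero. Assume
$\delta\ne0$ and \eqref{eq:cond}, so that $C$ is invertible. Then the
generalized eigenspace of $M$ at zero meets the span of the $\bu_k$
trivially and has dimension $n-p_1-1$. It is therefore a complement of
that span, and $M$ acts on it by a matrix similar to $N$. Now complete
the basis with the vectors
\[
A^kS^i\one,\qquad 1\le i\le m-1,\quad k\ge0,\quad i+mk\le n-1 .
\]
Their last non-zero entries lie in the positions $n-i-mk$, which are
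exactly the positions missed by the $\bu_k$. For each $i$ they form a
Jordan chain of $A$ of length $[(n-1-i)/m]+1$. So $M$ has at zero $r-1$
Jordan blocks of size $p_1+1$ and $m-r$ of size $p_1$. These are the
sizes obtained in \cite[Propositions 3.1 and 3.2]{MKS24b} by solving the
Jordan chain equations of $M$.

\section{Concluding Remarks and Future Problems}
\label{sec:end}

The proof of Lemma \ref{lem:main} uses only that $A$ moves the last
non-zero entry of a vector up by $m$ places, and annihilates the vector
when this is impossible. The lemma therefore holds, with the same proof,
for every nilpotent Toeplitz matrix
$A=S^m+a_1S^{m+1}+a_2S^{m+2}+\cdots$. Only the entry sums $c_k$ depend on
the model.

Our basis is not orthonormal in general, so \eqref{eq:block} does not by
itself control the norm of the resolvent, and the conjectures of
\cite{MKS24a} on pseudospectrum processes are not addressed here. It
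would be interesting to know whether estimates for this explicit change
of basis can be used to approach them.

\end{document}
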